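\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\x}{\mathbf{x}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{Learning a Mutual Covariance Structure\\ from One Sample per Population}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study centered Gaussian populations whose covariances lie in an unknown $r$ dimensional affine subspace of the $l$ dimensional space of symmetric matrices. We ask whether this subspace can be learned when every population is observed only once. For a generic subspace in high dimension, the answer changes sharply at $r/l=15^{-1/3}\approx0.405$. Below this ratio, moments of order at most six determine the subspace for a generic distribution of the covariances, and estimate it at the parametric rate. Above it, a dense set of such distributions admits a continuum of different subspaces producing exactly the same law of the data. Both results rest on a new maximal rank theorem: the triple products of $r$ generic quadratic forms are linearly independent below the same threshold, and span all sextic forms above it. Previously only the order of magnitude of the independence range was known.
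\end{abstract}

\section{Introduction}
Linear constraints are a standard remedy for the shortage of data in covariance estimation. When the constraints are unknown, Soloveychik and Wiesel \cite{sw} proposed to learn them from heterogeneous data. In their model each of $K$ centered Gaussian populations supplies $n$ samples in $\R^p$, and the $K$ covariances lie in an unknown $r$ dimensional affine subspace of a space of dimension $l=p(p+1)/2$. Their lower bound on the mean squared error per population is proportional to
\begin{equation*}
\frac{r(l-r)}{Kn}+\frac rn .
\end{equation*}
The first term is the price of the unknown subspace, and it depends on the amount of data only through $Kn$. This suggests that the subspace might be learnable even for $n=1$, as in a stream whose covariance changes at every tick. The bound does not settle the matter, since the number of nuisance parameters grows with $K$.

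Two samples per population suffice, because their cross products are free of noise bias. Duchi et al. \cite{duchi} used this idea to learn a subspace of means, and showed that one sample is not enough under arbitrary noise. With one sample our data follow a continuous mixture of centered Gaussians. The mixing law of an infinite Gaussian mixture is in general not identifiable, see \cite{nguyen} for a recent study, and we ask only for the affine hull of its support. A similar target was considered for latent structure models in \cite{kovtun}. For Gaussian mixtures, moments of order up to six are known to identify finitely many components in general position \cite{ge,bafna,bcom,blom}. These results do not cover a continuous law on a subspace.

Our goal is to find how large a subspace can be learned from single samples. We show that the critical dimension is
\begin{equation}
r=\big(15^{-1/3}+o(1)\big)\,l .
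\label{crit}
\end{equation}
Below it we give a $\sqrt K$-consistent estimator. Above it we construct different subspaces with identical laws of the data, so that no estimator can separate them.

The main ingredient is algebraic. Boij and Conca \cite{bc} asked whether the products of sufficiently many generic forms are as independent as the dimensions allow, and recorded an exception for eight quadratic forms in four variables. Taveira Blomenhofer \cite{blom} introduced the largest number $\beta_2(p)$ of quadratic forms with no cubic relation, and deduced $\beta_2(p)=\Theta(p^2)$ from the work of Bafna et al. \cite{bafna}. The general theorem of Bhaskara et al. \cite{bhaskara} also gives independence when $r/l$ is a sufficiently small constant. To our knowledge no sharp constant was known. We prove that $\beta_2(p)$ is given by (\ref{crit}), and that just above this value the products span all sextics.

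The text proceeds as follows. After fixing notations, we state the problem and illustrate it by examples. We then prove the theorem on products and derive the impossibility result. Finally, we present the estimator and its guarantee. The longer proofs of lemmas are collected in the Appendices.

\subsection{Notations}
Let $H_j$ be the space of forms of degree $j$ in $t=(t_1,\dots,t_p)$. We identify a symmetric matrix $\Q$ with $q(t)=t^T\Q t\in H_2$, and write $\mathcal P(p)$ for the positive definite cone. For a linear subspace $L\subset H_2$, $S^mL$ is its $m$-th symmetric power, $\pi_m:S^mL\to H_{2m}$ is multiplication of forms, and $L^m=\pi_m(S^mL)$. The orthogonal projector onto $L$ is $\Pi_L$, and all norms are Euclidean.

A property is \emph{generic} if it holds outside a proper algebraic subset. Real points are Zariski dense in all our parameter spaces. Hence a property which is generic over $\C$ holds at almost every real point.

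\section{Problem Formulation and Examples}
Let $\mu$ be a compactly supported probability law on $\mathcal P(p)$. We observe only the vectors $\x_k$ in the model
\begin{equation}
\Q_k\sim\mu,\quad \x_k\mid\Q_k\sim\mathcal N(0,\Q_k),\quad k=1,\dots,K,
\end{equation}
where the pairs are independent. The \emph{structure} of $\mu$ is the affine hull of its support. We denote its dimension by $r$ and the parallel linear subspace by $L$. The law of an observation is described by
\begin{equation}
\E\, e^{i\langle t,\x\rangle}=\int e^{-q(t)/2}\,d\mu(q).
\label{cf}
\end{equation}
Thus the data reveal the law of each scalar $q(t)$, and nothing else.

\begin{definition}
The law $\mu$ \emph{determines its structure} if every compactly supported law on $\mathcal P(p)$ that gives the same distribution of $\x$, and has a structure of dimension at most $r$, has the same structure as $\mu$.
\end{definition}

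The following examples show what can happen. In the first two, $z$ is uniform on the unit disc, so that the law of $\langle z,\xi\rangle$ depends only on $\norm\xi$.
\begin{itemize}
\item {\bf Scalar}: Since $(t_1^2+t_2^2)^2=(t_1^2-t_2^2)^2+(2t_1t_2)^2$, the covariances
\begin{equation*}
(2+z_1)\I\quad\text{and}\quad 2\I+\begin{pmatrix}z_1&z_2\\z_2&-z_1\end{pmatrix}
\end{equation*}
give the same data. This is why the definition bounds the dimension of the competitors.

\item {\bf Diagonal}: Since $t_1^4+t_2^4=(t_1^2-t_2^2)^2+2t_1^2t_2^2$, the same is true of
\begin{equation*}
2\I+\begin{pmatrix}z_1&0\\0&z_2\end{pmatrix}\quad\text{and}\quad
2\I+\begin{pmatrix}z_1&\frac{z_2}{\sqrt2}\\\frac{z_2}{\sqrt2}&-z_1\end{pmatrix}.
\end{equation*}
Adding further diagonal entries, with $z$ uniform on the ball of $\R^p$, extends this to every $p$. Special structures can therefore fail even when $r/l$ is small.

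\item {\bf Finitely supported}: If every $q(t)$ takes finitely many values, so does $q$. Finite Gaussian mixtures are identifiable \cite{ys}, so these special laws determine their structure for every $r$.
\end{itemize}

A threshold in $r/l$ can thus only concern typical structures and typical laws. To give ``typical'' the same meaning on both sides of it, we use the following family.

\begin{definition}
Let $u=(u_1,\dots,u_r)$ be linearly independent elements of $H_2$, let $B$ be the closed unit ball of $\R^r$, and suppose that the ellipsoid $\{c+\sum_iz_iu_i:z\in B\}$ lies in $\mathcal P(p)$. A \emph{polynomial law of degree $N$} on this ellipsoid is the law of $c+\sum_iz_iu_i$, where $z$ has a density $g$ on $B$ which is a polynomial of degree at most $N$, strictly positive on $B$.
\end{definition}

``Almost every'' refers to Lebesgue measure on the parameters $(c,u,g)$. By the Weierstrass theorem, as $N$ varies the polynomial laws are weakly dense among all laws on the ellipsoid.

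\section{Products of Generic Quadratic Forms}
The $m$-th central moment of $q(t)$ belongs to $L^m$. When $r\sim\rho l$ and $p\to\infty$,
\begin{equation}
\frac{\dim S^mL}{\dim H_{2m}}\to(2m-1)!!\,\rho^m .
\label{count}
\end{equation}
For $m=2$ and $m=3$ this limit equals one at
\begin{equation*}
\rho_2=3^{-1/2}\approx0.577,\qquad \rho_3=15^{-1/3}\approx0.405 .
\end{equation*}
Although $\rho_2$ is larger, it is $\rho_3$ that governs our problem. The number of parameters in $L$ is of order $p^4$, which is comparable to $\dim H_4$ but negligible against $\dim H_6$.

\begin{theorem}
\label{prod}
Let $m\in\{2,3\}$, $\epsilon>0$ and $p\geqslant p_0(\epsilon)$. For a generic $r$ dimensional $L\subset H_2$, the map $\pi_m:S^mL\to H_{2m}$ is injective if $r\leqslant(\rho_m-\epsilon)l$, and surjective if $r\geqslant(\rho_m+\epsilon)l$.
\end{theorem}

\begin{proof}
We work over $\C$ and assume $\epsilon<0.1$. There are three stages. We first solve a multilinear version of the problem, then deduce that $\pi_m$ is nearly bijective at the critical dimension, and finally remove the error term.

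A \emph{weighting} $w$ assigns a number $w_{ab}\in[0,1]$ to each edge of the complete graph on $\{1,\dots,2m\}$. For rational $w$, take spaces $V_a$ of dimensions $d_a\geqslant1$ and subspaces $W_{ab}\subset V_a\otimes V_b$ of dimensions $w_{ab}d_ad_b$. Put
\begin{equation}
J=\sum_M\ \bigotimes_{ab\in M}W_{ab}\ \subset\ V_1\otimes\dots\otimes V_{2m},
\end{equation}
where $M$ runs over the perfect matchings. Let $\varphi(w)$ be the supremum of $\dim J/\prod_ad_a$ over all such choices.

\begin{lemma}
\label{concave}
For rational $w$ and $\delta>0$, generic subspaces attain a ratio of at least $\varphi(w)-\delta$ whenever all $d_a$ equal a sufficiently divisible integer $d$. The function $\varphi$ extends continuously to all weightings. It is concave along every segment whose ends differ only on edges containing one fixed vertex.
\end{lemma}

\begin{lemma}
\label{full}
For $m\in\{2,3\}$, the constant weighting $w\equiv\rho_m$ has $\varphi(w)=1$.
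\end{lemma}

Both lemmas are proved in Appendix \ref{apA}.

We pass to the second stage. Fix $\delta>0$. By the lemmas there are a rational $\rho<\rho_m$ and an integer $d$ for which generic subspaces of dimension $\rho d^2$ give $\dim J\geqslant(1-\delta)d^{2m}$. Take $b=\lfloor p/d\rfloor$ disjoint blocks of $d$ variables, and let $V_i$ be the linear forms in the $i$-th block. Put
\begin{equation*}
L_0=\bigoplus_{i<j}W_{ij},\qquad W_{ij}\subset V_iV_j\cong V_i\otimes V_j,
\end{equation*}
with generic $W_{ij}$ of dimension $\rho d^2$. Then $\dim L_0\leqslant r_m:=\lceil\rho_ml\rceil$. Every set of $2m$ blocks contributes a space $J$ to $L_0^m$, and different sets have different multidegrees. Therefore
\begin{equation*}
\dim L_0^m\geqslant\binom b{2m}(1-\delta)d^{2m}=(1-\delta-o(1))\frac{p^{2m}}{(2m)!}.
\end{equation*}
By semicontinuity of rank, the same bound holds for a generic $L$ of dimension $r_m$. Both $S^mL$ and $H_{2m}$ have dimension $(1+o(1))p^{2m}/(2m)!$ by (\ref{count}). Since $\delta$ is arbitrary, such an $L$ satisfies
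\begin{equation}
\dim\ker\pi_m=o(p^{2m}),\quad \dim(H_{2m}/L^m)=o(p^{2m}).
\label{approx}
\end{equation}

The last stage uses the standard degeneration to a Borel-fixed subspace \cite[Sec.~15.9]{eis}.

\begin{lemma}
\label{borel}
Let $E$ be a complex vector space, $0\leqslant k<\dim E$, and let $\mathcal K\subset S^jE$ be a subspace of dimension less than $\binom{k+j}j$. Then $\mathcal K\cap S^jE_0=0$ for some $E_0\subset E$ of codimension $k$.
\end{lemma}
\begin{proof}
Suppose not. The subspaces of dimension $\dim\mathcal K$ that meet every such $S^jE_0$ nontrivially then form a nonempty closed $GL(E)$-invariant subset of a Grassmannian. By Borel's fixed point theorem it contains a subspace $\mathcal K_0$ fixed by the triangular group of a basis $e_1,e_2,\dots$. This subspace is spanned by monomials, and is stable under replacing a factor $e_i$ of a monomial by $e_{i'}$ with $i'<i$. It meets $S^j\,{\rm span}(e_{k+1},e_{k+2},\dots)$, so it contains a monomial in these vectors. It therefore contains all $\binom{k+j}j$ monomials of degree $j$ in $e_1,\dots,e_{k+1}$, a contradiction.
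\end{proof}

For injectivity, apply Lemma \ref{borel} with $E=L$, $j=m$, $\mathcal K=\ker\pi_m$ and $k=\lfloor\epsilon l\rfloor$. By (\ref{approx}) it applies for large $p$. It gives a subspace of dimension at least $(\rho_m-\epsilon)l$ for which $\pi_m$ is injective.

For surjectivity, put $k=\lfloor\epsilon p/2\rfloor$ and take $L$ as in (\ref{approx}), but in $p+k$ variables. For large $p$ we have $\dim L\leqslant(\rho_m+\epsilon)l$. Let $E=\C^{p+k}$ and let $\mathcal K\subset S^{2m}E$ be the annihilator of $L^m$. Lemma \ref{borel} gives a $p$ dimensional $E_0$ with $\mathcal K\cap S^{2m}E_0=0$. This says that $(L|_{E_0})^m$ contains all forms of degree $2m$ on $E_0$.

Injectivity passes to smaller subspaces and surjectivity to larger ones. Both conditions are Zariski open, which completes the proof.
\end{proof}

\section{Impossibility Above the Threshold}
We begin the statistical analysis with the limits that bind every estimator.

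\begin{theorem}
\label{neg}
Let $\epsilon>0$, $p\geqslant p_0(\epsilon)$, $(\rho_3+\epsilon)l\leqslant r<l$ and $N\geqslant2$. Almost every polynomial law $\mu_0$ of degree $N$ belongs to a continuous family $\mu_s$, $|s|<s_0$, of polynomial laws of degree $N$ whose $r$ dimensional structures are pairwise distinct, and which all give the same distribution of $\x$.
\end{theorem}

\begin{proof}
We first reduce equality of distributions to finitely many identities between forms, and then solve these identities. The reduction uses the classical Rodrigues formula on the ball, see \cite{dx}.

\begin{lemma}
\label{rod}
Every polynomial $g$ on $\R^r$ of degree at most $N$ has a unique expansion
\begin{equation}
g(z)=\sum_{j=0}^ND_j(\partial)\,(1-\norm z^2)^j,
\label{rodr}
\end{equation}
where $D_j$ is a form of degree $j$. There are positive functions $\omega_j$, independent of $g$, such that
\begin{equation}
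\int_Be^{-\langle z,\xi\rangle/2}g(z)\,dz=\sum_{j=0}^ND_j(\xi)\,\omega_j(\norm\xi^2).
\label{lap}
\end{equation}
\end{lemma}
\begin{proof}
Put $\omega_j(\norm\xi^2)=2^{-j}\int_Be^{-\langle z,\xi\rangle/2}(1-\norm z^2)^jdz$. For $g$ of the form (\ref{rodr}), integration by parts gives (\ref{lap}). There are no boundary terms, since $(1-\norm z^2)^j$ vanishes to order $j$ on the sphere. If some $D_j$ is nonzero, the first such form gives a nonzero leading term of (\ref{lap}) at $\xi=0$. Thus $(D_0,\dots,D_N)\mapsto g$ is injective. Its values have degree at most $N$, and the dimensions agree, so it is bijective.
\end{proof}

Setting $\xi=0$ shows that $\int_Bg=1$ exactly when $D_0=1/{\rm vol}(B)$. Hence $D_1,\dots,D_N$ are affine coordinates on the densities. By (\ref{cf}) and (\ref{lap}),
\begin{equation}
\E\,e^{i\langle t,\x\rangle}=e^{-c(t)/2}\sum_{j=0}^ND_j(u(t))\,\omega_j\Big(\sum_iu_i(t)^2\Big).
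\label{cf2}
\end{equation}
It suffices to move $L={\rm span}\,u$ while keeping $c$, $\sum_iu_i^2$ and all the forms $D_j(u)$ fixed.

Consider first the polynomial map
\begin{equation*}
\Phi(u,D_1,D_2)=\Big(\sum_iu_i^2,\ D_1(u),\ D_2(u)\Big)
\end{equation*}
into $H_4\times H_2\times H_4$. Take a generic point of its domain. There $d\Phi$ has locally constant rank, $\kappa=\dim L^2$ has its generic value, and $L^3=H_6$ by Theorem \ref{prod}. Write $h=\dim H_4=(1/6+o(1))l^2$. We claim that for large $p$
\begin{equation}
(r-1)(l-r)>2(h-\kappa).
\label{room}
\end{equation}
If $r\geqslant0.6\,l$, then $\kappa=h$ by Theorem \ref{prod} with $m=2$, and (\ref{room}) is clear. Otherwise $0.4\,l\leqslant r<0.6\,l$, and the left side is at least $(0.24-o(1))l^2$. Injectivity of $\pi_2$ in dimension $\lfloor0.4\,l\rfloor$ gives $\kappa\geqslant(0.08-o(1))l^2$, so the right side is less than $0.18\,l^2$ for large $p$.

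The map $\Lambda:(u,D_1,D_2)\mapsto L$ is a submersion onto a Grassmannian of dimension $r(l-r)$. On a fiber of $\Lambda$, the differential of $\Phi$ has image $L^2\times L\times L^2$. Indeed, changes of the basis $u$ move the first component in every direction of $L^2$, and $D_1,D_2$ move the other two freely. By (\ref{room}),
\begin{align*}
{\rm rank}\,d(\Lambda,\Phi)&=r(l-r)+2\kappa+r\\
&>2h+l\geqslant{\rm rank}\,d\Phi .
\end{align*}
Some vector of $\ker d\Phi$ therefore lies outside $\ker d\Lambda$. By the constant rank theorem it is tangent to a smooth curve $(u_s,D_{1,s},D_{2,s})$ on which $\Phi$ is constant. The subspaces ${\rm span}\,u_s$ are pairwise distinct for small $|s|$.

We now treat the higher degrees. We have $L^j=H_{2j}$ for all $j\geqslant3$, since inductively
\begin{equation*}
L^{j+1}=L\,H_{2j}\supset L^3H_{2j-4}=H_{2j+2}.
\end{equation*}
For $3\leqslant j\leqslant N$, the linear map $T_s:D\mapsto D(u_s)$ on forms of degree $j$ is thus onto $H_{2j}$ at $s=0$, and so also for small $|s|$. Its Moore--Penrose inverse $T_s^\dagger$ is then continuous. The forms
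\begin{equation*}
D_{j,s}=D_j+T_s^\dagger(T_0-T_s)D_j
\end{equation*}
depend continuously on $s$ and satisfy $D_{j,s}(u_s)=D_j(u)$.

Keep $D_0$ fixed and define $g_s$ by (\ref{rodr}). It integrates to one. For small $|s|$ it is positive on $B$, and the ellipsoid of $(c,u_s)$ stays in $\mathcal P(p)$. By (\ref{cf2}), the polynomial laws with parameters $(c,u_s,g_s)$ all give the same distribution of $\x$.
\end{proof}

No estimator of the structure can be consistent at two members of this family. The obstruction carries over to the deterministic covariances of \cite{sw}. An estimator consistent for every bounded sequence $\Q_1,\Q_2,\dots$ with an $r$ dimensional affine hull would, by dominated convergence, be consistent under every $\mu_s$.

\section{Moment Fitting Below the Threshold}
\subsection{The Estimator}
Put $f_j(t)=\int q(t)^jd\mu(q)$. The Gaussian moment formula gives
\begin{equation}
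f_j(t)=\frac{\E\langle t,\x\rangle^{2j}}{(2j-1)!!}.
\label{mom}
\end{equation}
Let $M_2\in S^2L$ and $M_3\in S^3L$ be the second and third central moment tensors of $\mu$. They are not directly observable, but their images are:
\begin{align*}
\Psi(L,M_2,M_3)&:=(\pi_2M_2,\ \pi_3M_3)\\
&\;=(f_2-f_1^2,\ f_3-3f_1f_2+2f_1^3)=:G.
\end{align*}
Replace the expectation in (\ref{mom}) by the average over $\x_1,\dots,\x_K$ to obtain $\widehat f_j$ and $\widehat G$. Choose a real triple $(\widehat L,\widehat M_2,\widehat M_3)$, with $\dim\widehat L=r$ and $\widehat M_j\in S^j\widehat L$, that brings
\begin{equation}
\big\lVert\Psi(\widehat L,\widehat M_2,\widehat M_3)-\widehat G\big\rVert
\label{fit}
\end{equation}
within $1/K$ of its infimum. Taking the first such triple in a countable dense list makes the choice measurable. The estimated structure is $\widehat f_1+\widehat L$.

\subsection{Performance Guarantee}
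The next result does not assume that $\mu$ is polynomial, or even that it has a density.

\begin{theorem}
\label{pos}
Let $\epsilon>0$, $p\geqslant p_0(\epsilon)$ and $1\leqslant r\leqslant(\rho_3-\epsilon)l$. For almost every $r$ dimensional $L$ there is a nonzero polynomial $\Delta_L$ on $S^2L\times S^3L$ with the following property. If $\mu$ is carried by a translate of $L$ and $\Delta_L(M_2,M_3)\neq0$, then $\mu$ determines its structure, this structure is $f_1+L$, and as $K\to\infty$
\begin{equation}
\big\lVert\widehat f_1-f_1\big\rVert+\norm{\Pi_{\widehat L}-\Pi_L}=O_P(K^{-1/2}).
\label{rate}
\end{equation}
\end{theorem}

\begin{proof}
The sixth moments leave finitely many candidates for $L$, and the fourth moments select one of them. These steps rest on two lemmas, which hold over $\C$ for $p$ and $r$ as in the theorem and are proved in Appendix \ref{apB}.

\begin{lemma}
\label{finite}
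For a generic pair $(L,M_3)$, only finitely many $r$ dimensional subspaces $L'$ satisfy $\pi_3M_3\in(L')^3$.
\end{lemma}

\begin{lemma}
\label{square}
For a generic $L$, every $q\in H_2$ with $q^2\in L^2$ belongs to $L$.
\end{lemma}

The complex triples $(L,M_2,M_3)$ form a vector bundle $Y$ over the Grassmannian, so $Y$ is irreducible. Fix a generic $(L,M_3)$. By Theorem \ref{prod}, $\pi_2$ and $\pi_3$ are injective for this $L$. Any other triple with the same image under $\Psi$ must therefore have $L'\neq L$, and $L'$ comes from the finite list of Lemma \ref{finite}.

None of these $L'$ satisfies $L^2\subset(L')^2$. Otherwise $\dim(L')^2\leqslant\binom{r+1}2=\dim L^2$ would force equality, and Lemma \ref{square} would give $L'=L$. Thus, for $M_2$ outside finitely many proper subspaces, the triple is alone in its fiber. The set of triples that are not alone is constructible, and we have just shown that it is not dense.

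In characteristic zero it follows that $\Psi$ is birational onto the closure $Z$ of its image. Hence there is a dense open $Z_0\subset Z$ such that
\begin{equation*}
\Psi:\Psi^{-1}(Z_0)\to Z_0
\end{equation*}
is an isomorphism. For generic $L$, the open set $\Psi^{-1}(Z_0)$ meets the fiber $S^2L\times S^3L$. Let $\Delta_L$ be a nonzero polynomial vanishing on the rest of this fiber.

Suppose that $\Delta_L(M_2,M_3)\neq0$, so that $G\in Z_0$. Any law giving the same distribution of $\x$ has the same $f_1$ and $G$. If it is carried by $f_1+L'$ with $\dim L'=r$, then $L'=L$. It cannot be carried by a subspace of smaller dimension, since that would lie in infinitely many such $f_1+L'$. This proves the first two assertions.

The observations have moments of all orders, so $\widehat f_1-f_1$ and $\widehat G-G$ are $O_P(K^{-1/2})$. The fitted value $\widetilde G=\Psi(\widehat L,\widehat M_2,\widehat M_3)$ lies in $Z$ and satisfies
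\begin{equation*}
\big\lVert\widetilde G-G\big\rVert\leqslant2\big\lVert\widehat G-G\big\rVert+1/K .
\end{equation*}
It therefore lies in $Z_0$ with probability tending to one. Near $G$, the inverse of $\Psi$ is given in local coordinates by rational functions with nonvanishing denominators. It is thus Lipschitz there, and (\ref{rate}) follows.
\end{proof}

\subsection{The Sharp Threshold}
\begin{corollary}
Fix $\rho\in(0,1)$ with $\rho\neq15^{-1/3}$. Let $r=\lfloor\rho l\rfloor$, $N\geqslant3$ and $p\geqslant p_0(\rho)$.
\begin{enumerate}
\item If $\rho<15^{-1/3}$, almost every polynomial law of degree $N$ determines its structure. Among all laws on almost any ellipsoid, those that do so contain a weakly open dense set.
\item If $\rho>15^{-1/3}$, almost no polynomial law of degree $N$ determines its structure. Among all laws on almost any ellipsoid, those that fail to do so are weakly dense.
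\end{enumerate}
\end{corollary}
\begin{proof}
The Gram matrix of the monomials on $B$ is nonsingular. Hence, as $g$ varies, the moments of $z$ of orders one to three fill an open set, and so do the pairs $(M_2,M_3)$. It follows that $\Delta_L(M_2,M_3)$ is a nonzero polynomial in the coefficients of $g$. It is also a weakly continuous function of a law on the ellipsoid. Both claims now follow from Theorems \ref{neg} and \ref{pos} and the density of polynomial laws.
\end{proof}

\section{Conclusion}
We have shown that one sample per population reveals a typical mutual covariance structure of relative dimension below $15^{-1/3}$, and that this constant is sharp. The constant arises from the fifteen perfect matchings on six points.

Our results concern identifiability and the rate in $K$. We do not claim that (\ref{fit}) can be minimized in polynomial time, and the constant in (\ref{rate}) depends on $p$ and $\mu$. Special laws, including centrally symmetric ones, may lie in the exceptional set of Theorem \ref{pos}. Extending Lemma \ref{full} to $m\geqslant4$ would extend Theorem \ref{prod} to those degrees with the same proof.

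\appendices
\section{}
\label{apA}
We split one tensor factor into a direct sum and treat the summands separately. A device of this kind was used by He et al. \cite{he} to prove that Shearer's bound is tight for the quantum local lemma.

\begin{proof}[Proof of Lemma \ref{concave}]
Replacing $V_a$, and all the $W_{ab}$ at the vertex $a$, by direct sums of $k$ copies leaves the ratio unchanged. Doing so at each vertex makes all dimensions equal to any given common multiple of the original ones. Generic subspaces maximize $\dim J$, which proves the first claim.

Changing one $W_{ab}$ by $\eta d^2$ dimensions, to a subspace or a superspace, changes $\dim J$ by at most $\eta d^{2m}$. Hence $|\varphi(w)-\varphi(w')|\leqslant\sum_{ab}|w_{ab}-w'_{ab}|$, and $\varphi$ extends continuously.

Let $w'$ and $w''$ be rational and agree on the edges not containing $a$. Choose $d$ suitable for both. Since two generic conditions can be met at once, there are configurations within $\delta$ of $\varphi(w')$ and $\varphi(w'')$ that share all the data not involving $a$. Form
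\begin{align*}
V_a&=(V_a')^{\oplus k'}\oplus(V_a'')^{\oplus k''},\\
W_{ab}&=(W_{ab}')^{\oplus k'}\oplus(W_{ab}'')^{\oplus k''}.
\end{align*}
This configuration has weighting $(k'w'+k''w'')/(k'+k'')$. Each perfect matching has exactly one edge at $a$, so $J=(J')^{\oplus k'}\oplus(J'')^{\oplus k''}$. This gives concavity at rational points, and continuity gives the rest.
\end{proof}

Call $w$ \emph{full} if $\varphi(w)=1$. Write $w(M)$ for the product of the weights in a perfect matching $M$. If some $w(M)=1$, then $w$ is full. Call an edge \emph{fractional} if its weight lies in $(0,1)$.

\begin{lemma}
\label{term}
Suppose that a list of perfect matchings has $\sum_Mw(M)=1$. Suppose also that any two fractional edges taken from different matchings of the list have exactly one common vertex. Then $w$ is full.
\end{lemma}
\begin{proof}
We use induction on the number of fractional edges. If some $w(M)=1$ we are done. Otherwise two matchings have $0<w(M)<1$, and we pick fractional edges $e$ and $e'$, one from each. These edges share a vertex, and each belongs to only one matching of the list. As a function of $(w_e,w_{e'})$, the sum is affine with positive coefficients. Its level line meets the unit square in a segment. Both ends satisfy the hypotheses with fewer fractional edges, so Lemma \ref{concave} applies.
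\end{proof}

\begin{proof}[Proof of Lemma \ref{full}]
For $m=2$, apply Lemma \ref{term} to the three perfect matchings.

Let $m=3$ and $\rho=\rho_3$, so that $15\rho^3=1$. Put
\begin{align*}
\lambda&=5\rho/3\approx0.676,&\beta&=3\rho/2\approx0.608,\\
\tau&=3\rho-1\approx0.216,& s&=3\tau/2\approx0.325 .
\end{align*}
All identities below are exact. Decimals serve only to confirm that weights and coefficients lie in $[0,1]$.

We use two reductions supplied by Lemma \ref{concave}. To \emph{split} at a vertex is to write the vector of its weights as a convex combination. It then suffices to show that each resulting weighting is full. To \emph{unbalance} is to split into weightings that differ only by a relabeling of the vertices, so that it suffices to treat one of them.

Unbalance at vertex 6, using the permutations of $\{1,\dots,5\}$, to get
\begin{equation*}
w_{16}=w_{26}=w_{36}=\lambda,\qquad w_{46}=w_{56}=0 .
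\end{equation*}
Next split at vertex 5:
\begin{equation*}
(w_{15},w_{25},w_{35},w_{45})=(1-\rho)(\beta,\beta,\beta,0)+\rho\big(\tfrac s3,\tfrac s3,\tfrac s3,1\big).
\end{equation*}
This leaves two cases.

\emph{Case $w_{45}=1$.} Unbalance at vertex 5 to get $w_{15}=s$ and $w_{25}=w_{35}=0$. Unbalance at vertex 4, using the exchange of 2 and 3, to get $w_{24}=2\rho$ and $w_{34}=0$. At vertex 1, the vector
\begin{equation*}
y=(w_{12},w_{13},w_{16},w_{15})=(\rho,\rho,\lambda,s)
\end{equation*}
satisfies
\begin{equation}
\lambda w_{12}+\lambda w_{13}+\rho w_{16}+2\rho\lambda w_{15}=1,
\label{lin1}
\end{equation}
because $\rho\lambda(3+2s)=15\rho^3$. Split it as $y=sy'+(1-s)y''$, where
\begin{align*}
y'&=\Big(1-2\rho,\ 0,\ \frac{1-\lambda}\rho,\ 1\Big)\approx(0.189,0,0.800,1),\\
y''&=\frac{y-sy'}{1-s}\approx(0.510,0.600,0.616,0).
\end{align*}
The vector $y'$ satisfies (\ref{lin1}), hence so does $y''$, whose last entry is exactly zero. For $y''$, Lemma \ref{term} applies to the matchings
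\begin{equation*}
\{45,12,36\},\quad\{45,13,26\},\quad\{45,16,23\}.
\end{equation*}
For $y'$, split $(w_{12},w_{24})=(1-2\rho,2\rho)$ at vertex 2 into $(1,0)$ and $(0,1)$. In both weightings $\{45,16,23\}$ has weight $1-\lambda$. Pair it with $\{45,12,36\}$ in the first and with $\{15,24,36\}$ in the second. The added matching has weight $\lambda$, and its only fractional edge is $36$, which meets both $16$ and $23$. Lemma \ref{term} applies again.

\emph{Case $w_{45}=0$.} Unbalance at vertex 4 to get
\begin{equation*}
(w_{14},w_{24},w_{34})=(1,\tau,0).
\end{equation*}
At vertex 3, the point $(w_{35},w_{36})=(\beta,\lambda)$ lies on the line $w_{35}/\beta+w_{36}/\lambda=2$, between
\begin{equation*}
(1,\ 2\lambda-\lambda/\beta)\quad\text{and}\quad(2\beta-\beta/\lambda,\ 1).
\end{equation*}
These points are approximately $(1,0.240)$ and $(0.316,1)$. Split into them.

We treat the two outcomes together. Write $\{a,b\}=\{5,6\}$ with $w_{3a}=1$, and put
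\begin{gather*}
\alpha=w_{1a}=w_{2a},\qquad\gamma=w_{1b}=w_{2b},\\
\sigma=w_{3b}=2\gamma-\gamma/\alpha,\qquad\eta=(1+\tau)\alpha .
\end{gather*}
Here $\{\alpha,\gamma\}=\{\beta,\lambda\}$ and $6\rho\alpha\gamma=1$. Consequently $(1+\tau)\gamma=1/(2\alpha)$ and $\eta=1/(2\gamma)$, which is about $0.740$ or $0.822$. The vector $(w_{1b},w_{2b},w_{3b})=(\gamma,\gamma,\sigma)$ therefore satisfies
\begin{equation}
\tau w_{1b}+w_{2b}+\eta w_{3b}=1 .
\label{lin2}
\end{equation}
Split it at vertex $b$ as $\sigma(0,1-\eta,1)+(1-\sigma)v$. Then $v$ satisfies (\ref{lin2}) and has last entry zero. In both outcomes its first entry is $(1/\alpha+1/\gamma-2)^{-1}$, so that $v\approx(0.890,0.807,0)$. For $v$, Lemma \ref{term} applies to $\{1b,24,3a\}$ and $\{14,2b,3a\}$.

For $(0,1-\eta,1)$, split $(w_{2b},w_{2a},w_{24})=(1-\eta,\alpha,\tau)$ at vertex 2 as
\begin{equation*}
(1-\eta)(1,0,0)+(\eta-\tau)(0,1,0)+\tau(0,1-\alpha,1).
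\end{equation*}
In the first weighting $\{14,2b,3a\}$ has weight one, and in the second so does $\{14,2a,3b\}$. In the third, $\{14,2a,3b\}$ and $\{1a,24,3b\}$ have weights $1-\alpha$ and $\alpha$. Their only fractional edges are $2a$ and $1a$, so Lemma \ref{term} applies. All branches are full, which proves the lemma.
\end{proof}

\section{}
\label{apB}
We use the degree five case of the Alexander--Hirschowitz theorem, in which there are no exceptions.

\begin{lemma}[\cite{ah}]
\label{AH}
For generic complex linear forms $\ell_1,\dots,\ell_r$ in variables $y_1,\dots,y_k$, the quintics $\ell_i^4y_j$ span a space of dimension $\min\{rk,\binom{k+4}5\}$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{finite}]
It suffices to find one point where $(L,M_3)\mapsto\pi_3M_3$ has injective differential. The map then has finite fibers over a dense open subset of the closure of its image, and the preimage of that subset is open and dense.

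Put $k=\lceil(120r)^{1/4}\rceil=O(\sqrt p)$. Divide the variables into a group $t'$ of size $p-k$ and a group $y$ of size $k$. By Theorem \ref{prod} with $\epsilon/2$, for large $p$ there are quadratic forms $v_1,\dots,v_r$ in $t'$ whose triple products are linearly independent. The $v_i$ are then independent, and so are the $v_i^2$. Since $\binom{k+4}5\geqslant k^5/120\geqslant rk$, Lemma \ref{AH} gives linear forms $\ell_i(y)$ for which all the $\ell_i^4y_j$ are independent.

Take $u_i=v_i+\ell_i^2$, $L={\rm span}\,u$ and $M_3=\sum_iu_i^3\in S^3L$. Let $V={\rm span}\,v$, and let $A$ be a complement of $V$ among the quadratic forms in $t'$. Grade polynomials by their bidegree in $(t',y)$. Together with all forms of bidegrees $(1,1)$ and $(0,2)$, the space $A$ spans a complement of $L$. A tangent vector thus consists of a cubic form $F$ in $r$ variables and increments $a_i+b_i+c_i$ of the $u_i$, where $a_i\in A$ and $b_i,c_i$ have bidegrees $(1,1)$ and $(0,2)$. It lies in the kernel of the differential when
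\begin{equation*}
F(u)+3\sum_i(v_i^2+2v_i\ell_i^2+\ell_i^4)(a_i+b_i+c_i)=0 .
\end{equation*}
We read off four bidegrees in turn.
\begin{itemize}
\item In bidegree $(1,5)$ we get $\sum_i\ell_i^4b_i=0$, so all $b_i=0$.
\item In bidegree $(2,4)$, every term other than $3\sum_ia_i\ell_i^4$ lies in $V\otimes\C[y]$. Since $A\cap V=0$, all $a_i=0$.
\item In bidegree $(6,0)$ we now get $F(v)=0$, so $F=0$.
\item In bidegree $(4,2)$ there remains $\sum_iv_i^2c_i=0$, so all $c_i=0$.
\end{itemize}
The differential is therefore injective.
\end{proof}

\begin{proof}[Proof of Lemma \ref{square}]
Let $U\subset H_2$ be generic of dimension $R=\lfloor0.56\,l\rfloor$. By Theorem \ref{prod}, $\pi_2$ is injective on $S^2U$. The quadratic forms of rank at most 8 make up a cone of dimension at most $8p<l-R$, so every nonzero element of $U$ has rank at least 9.

If $q\neq0$ and $q^2\in U^2$, diagonalizing the unique preimage of $q^2$ gives
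\begin{equation}
q^2=v_1^2+\dots+v_k^2
\label{sos}
\end{equation}
with independent $v_i\in U$. Their span $C_q$ depends only on $q$. For $L\subset U$, we have $q^2\in L^2$ exactly when $C_q\subset L$. If $k=1$, then $q\in C_q$.

We claim that $2\leqslant k\leqslant7$ is impossible. Differentiating (\ref{sos}) shows that $\sum_iv_i(t)\nabla v_i(t)=0$ on the hypersurface $q=0$. At each of its points, either all the $v_i$ vanish, or $t$ lies in the kernel of a nonzero element of $C_q$. The first set has dimension at most $p-2$, since $v_1$ and $v_2$ are irreducible and not proportional. The second has dimension at most $(k-1)+(p-9)\leqslant p-3$. They cannot cover a hypersurface.

Hence $q^2\in L^2$ with $q\notin L$ requires $k\geqslant8$. For a fixed such $q$, the $r$ dimensional subspaces of $U$ containing $C_q$, if there are any, have codimension
\begin{equation*}
k(R-r)\geqslant8(0.15\,l-1)>l
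\end{equation*}
in the Grassmannian of $U$. The form $q$ ranges over a set of dimension at most $l$, so a generic $L\subset U$ admits no such $q$. The condition is constructible and $U$ was generic. It therefore holds for a generic flag $L\subset U$, and so for a generic $L$.
\end{proof}

\end{document}
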